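# Average block nonlinear Kaczmarz methods with adaptive momentum for second-kind equations: a sharp threshold for scalability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average block nonlinear Kaczmarz method with adaptive momentum (ABNKAm) has been observed to solve a discretized integral equation in a number of iterations that hardly depends on the number $m$ of equations. We determine how this behavior depends on the cap $\beta_{\max}$ on the momentum parameter, for well-conditioned systems whose Jacobian differs from the identity by entries of order $1/m$. There are two regimes. (1) For every $\beta_{\max}<1$, the error on a linear system is halved within $O(\log m)$ iterations, and this order is sharp. A corresponding rate holds for nonlinear systems, including the Chandrasekhar H-equation, in a mesh-independent neighborhood of the solution. (2) For every $\beta_{\max}\ge1$, the method can stagnate for $\Omega(\sqrt m)$ iterations on a rank-two perturbation of the identity. Thus a momentum that minimizes the error exactly at each step can be polynomially slower than no momentum.

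**Key words.** Nonlinear Kaczmarz method, greedy blocks, heavy ball momentum, mesh independence

## 1. Introduction

We study large square systems

$$F(x)=0,\qquad F:\mathbb R^m\to\mathbb R^m, \tag{1.1}$$

whose Jacobian is the identity plus a matrix with entries of order $1/m$. Such systems arise from quadrature discretizations of second-kind integral equations with bounded kernels. For Newton's method, the mesh-independence principle [1] says that refining the discretization essentially does not change the iteration count.

Nonlinear Kaczmarz methods [9] use only some of the equations in each step. The block methods of [10, 12] select them by the rule

$$\mathcal J_k=\{i:\ |F_i(x_k)|^2\ge\theta\max_j|F_j(x_k)|^2\}, \tag{1.2}$$

and the averaging method ABNK2 of [10] combines their gradients with an extrapolated step size. Ding, Wang and Zou [4] added a heavy ball term and chose both parameters by a two-dimensional error minimization. For linear systems this choice was developed in [11], and it gives a conjugate gradient method when all equations are used [5, 11].

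The resulting method, ABNKAm, accepts the momentum parameter only if it lies in $(0,\beta_{\max})$. The theory in [4] requires a small cap, while the experiments use $\beta_{\max}=+\infty$. For the H-equation with $10^3\le m\le10^5$, the reported counts are 30–33 iterations for ABNKAm and 45–49 for ABNK2.

The available estimates do not explain such counts. A block may contain a single equation, so the usual analysis guarantees a relative gain of only order $1/m$ per step; see [6, Theorem 3.2] for constant momentum. The rates in [4] involve only the condition numbers of the selected blocks. However, their derivation applies a lower singular value bound to an error that need not lie in the row space of the block. Problem 4.1 below shows that no one-step rate independent of $m$ holds, even for the identity matrix.

We therefore ask: *for which caps does the method remain scalable?* On a linear system, a momentum step is never worse than an ABNK2 step from the same point, so one might expect the cap to be irrelevant. It turns out to be decisive. The main contributions are:

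- For every $\beta_{\max}<1$, relative error $\mathrm{tol}$ is reached in $O(\log m\,\log(1/\mathrm{tol}))$ iterations. This holds globally for linear systems and locally for nonlinear ones (Theorem 3.8). No tangential cone condition or angle condition is assumed.
- For every $\beta_{\max}\ge1$ and every $\theta\in(0,1)$, there is a linear system on which relative error $m^{-2}$ requires $\Omega(\sqrt m)$ iterations (Theorem 3.9). Any cap below one solves it to that accuracy in $O(\log^2m)$ iterations.

Other failures of momentum are known. Conjugate gradients slow down when started with a wrong direction [3], and the constant-parameter heavy ball method can cycle on nonquadratic functions [8]. In our example the system is linear, the initialization is standard, and the error decreases monotonically.

Section 2 recalls the method. Section 3 proves the upper and lower bounds. Section 4 treats two examples, and Section 5 concludes.

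## 2. The average block nonlinear Kaczmarz method with adaptive momentum

### 2.1. General framework

Throughout, $\theta\in(0,1)$, $m\ge2$, and $\|\cdot\|$ is the Euclidean norm. We write $v(i)$ for an entry of $v$ and $|v|$ for its entrywise modulus. A subscript $I$ on a norm or inner product restricts it to the index set $I$.

Let $x_*$ solve (1.1), and put

$$e_k=x_k-x_*,\quad r_k=F(x_k),\quad \tau_k=\|r_k\|_\infty,\quad n_k=|\mathcal J_k|,$$

$$u_k=r_k\mathbf 1_{\mathcal J_k},\quad \rho_k=\|u_k\|^2,\quad g_k=F'(x_k)^Tu_k .$$

With $s_0=0$, ABNKAm is the iteration

$$x_{k+1}=x_k+s_{k+1},\qquad s_{k+1}=-\alpha_kg_k+\beta_ks_k. \tag{2.1}$$

Let $\Delta_k=\|g_k\|^2\|s_k\|^2-\langle g_k,s_k\rangle^2$. The *momentum step* uses

$$\alpha_k=\rho_k\|s_k\|^2/\Delta_k,\qquad \beta_k=\rho_k\langle g_k,s_k\rangle/\Delta_k .$$

It is taken if $\Delta_k>0$, $\Delta_k\ge\varepsilon$ and $0<\beta_k<\beta_{\max}$. Otherwise the *plain step* $\alpha_k=\rho_k/\|g_k\|^2$, $\beta_k=0$ is taken.

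This is scheme (2.16) of [4], with a normalization absorbed into $\alpha_k$. The case $\beta_{\max}=0$ is ABNK2. All our results hold for every $\varepsilon\ge0$. If $x_*$ is reached, the sequence stays there.

Both steps satisfy $\alpha_k>0$ and

$$\langle g_k,s_{k+1}\rangle=-\rho_k,\qquad \beta_k\langle s_k,s_{k+1}\rangle=0,\qquad \|s_{k+1}\|^2=\alpha_k\rho_k . \tag{2.2}$$

Consequently,

$$\begin{aligned}\langle s_{k+1},e_{k+1}\rangle&=\beta_k\langle s_k,e_k\rangle+\alpha_k(\rho_k-\langle g_k,e_k\rangle),\\ \|e_{k+1}\|^2&=\|e_k\|^2-\|s_{k+1}\|^2+2\langle s_{k+1},e_{k+1}\rangle .\end{aligned} \tag{2.3}$$

Tracking $\langle s_k,e_k\rangle$ by such a recursion is a device used by Jin and Huang [7].

**Remark 2.1.** For a linear system, $\langle g_k,e_k\rangle=\rho_k$. Hence $\langle s_k,e_k\rangle=0$ and $\|e_{k+1}\|^2=\|e_k\|^2-\|s_{k+1}\|^2$. A momentum step projects $e_k$ orthogonally onto $\{g_k,s_k\}^\perp$, and a plain step projects it onto $g_k^\perp$.

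### 2.2. The iteration in the space of equations

Starting from $y_0=0$ and $Z_0=0$, define

$$y_{k+1}=-\alpha_ku_k+\beta_ky_k,\qquad Z_{k+1}=\alpha_k\|u_k\|_1+\beta_kZ_k . \tag{2.4}$$

Then $\|y_k\|_1\le Z_k$. We also put

$$w_k=\beta_ky_k,\qquad v_k=y_{k+1}+u_k=w_k+(1-\alpha_k)u_k .$$

Outside $\mathcal J_k$ we have $v_k=w_k=y_{k+1}$.

If $F'=I$ and there is no momentum, then $v_k=0$: the selected residuals vanish and $\tau_{k+1}\le\sqrt\theta\,\tau_k$. In general, $v_k$ measures the deviation from this behavior, and it can cause an equation to be selected again.

## 3. Convergence analysis

For $L\ge1$, let $\mathcal K_m(L)$ be the set of $m\times m$ matrices $A$ with $|(A-I)_{ij}|\le L/m$ and $\|A^{-1}\|\le L$. For nonlinear systems we assume the following.

**Hypothesis 3.1.** The map $F$ is $C^1$ on the ball $\|x-x_*\|\le\sqrt m/L$, we have $\|F'(x_*)^{-1}\|\le L$, and on this ball

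$$|(F'(x)-I)_{ij}|\le \frac Lm,\qquad |(F'(x)-F'(x_*))_{ij}|\le\frac Lm\,\frac{\|x-x_*\|}{\sqrt m}.$$

Here $\|\cdot\|/\sqrt m$ is the discrete $L^2$ norm. Put $\Lambda=3L^2/m$.

**Lemma 3.2.** *Under Hypothesis 3.1, as long as the iterates stay in the ball,*

$$\begin{aligned}&r_{k+1}=r_k\mathbf 1_{\mathcal J_k^c}+v_k+\xi_k,\qquad \|\xi_k\|_\infty\le\Lambda Z_{k+1},\\ &|\langle u_k,v_k\rangle|\le\Lambda Z_{k+1}\|u_k\|_1,\\ &|\langle y_k,y_{k+1}\rangle|\le\Lambda Z_kZ_{k+1}\quad\text{if }\beta_k>0 .\end{aligned} \tag{3.1}$$

*For a linear system with matrix in $\mathcal K_m(L)$, this holds for any numbers $Z_k\ge\|y_k\|_1$.*

*Proof.* If $A$ and $A'$ are Jacobians or averages of Jacobians, the entries of $AA'^T-I$ have modulus at most $\Lambda$. With $c_{jk}=\alpha_j\beta_{j+1}\cdots\beta_{k-1}\ge0$, we have

$$s_k=-\sum_{j<k}c_{jk}F'(x_j)^Tu_j,\quad y_k=-\sum_{j<k}c_{jk}u_j,\quad Z_k=\sum_{j<k}c_{jk}\|u_j\|_1 .$$

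Thus $\|As_k-y_k\|_\infty\le\Lambda Z_k$ and $|\langle s_k,s_l\rangle-\langle y_k,y_l\rangle|\le\Lambda Z_kZ_l$. Now use the integral mean value formula and (2.2). In the linear case $s_k=A^Ty_k$, so the same bounds hold with $\|y_k\|_1$ in place of $Z_k$. ∎

### 3.1. Intervals of stagnation

Let $\beta_{\max}<1$ and $b=\max\{1/2,\beta_{\max}\}$. We consider an interval of time in which the residual stays large and the steps are small. After shifting time and rescaling, we have sequences satisfying (2.4), (3.1), $\|y_k\|_1\le Z_k$, $0\le\beta_k\le b$, and

$$\sqrt\theta\,\tau_k\ge1\quad(0\le k\le T),\qquad \Lambda\sum_{k=0}^{T+1}Z_k\le\delta . \tag{3.2}$$

Now $y_0$ need not vanish. Our aim is to show that $T=O(\log m)$.

In this subsection, $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $\theta$ and $b$. The number $\delta\in(0,1/2]$ is sufficiently small in terms of $\theta$ and $b$.

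The nonzero entries of $|u_k|$ lie in $[\sqrt\theta\tau_k,\tau_k]$ and are at least $1$. Hence

$$\sqrt\theta\,\tau_kn_k\le\|u_k\|_1\le\frac{\rho_k}{\sqrt\theta\,\tau_k}\le\rho_k .$$

Moreover $Z_k\le m$ by (3.2). We also have $\tau_k\le2m$, since $\tau_k\|y_{k+1}\|_1\ge|\langle u_k,y_{k+1}\rangle|\ge\rho_k/2$.

Let $P_k$ be the orthogonal projector onto $u_k^\perp$. By (3.1),

$$v_k=P_kw_k+\chi_ku_k,\qquad \chi_k=\frac{\langle u_k,v_k\rangle}{\rho_k},\qquad |\chi_k|\le\frac{\delta}{\sqrt\theta\,\tau_k}\le\delta . \tag{3.3}$$

Insert $y_{k+1}=\beta_kP_ky_k-(1-\chi_k)u_k$ into the last line of (3.1). For $\beta_k>0$ this gives

$$\beta_k\|P_ky_k\|^2\le\langle u_k,y_k\rangle+\delta|\langle u_k,y_k\rangle|+\delta\min\{Z_k,Z_{k+1}\}. \tag{3.4}$$

Let $\mathcal P_j$ consist of the indices in $\mathcal J_j$ that are selected again by time $T$. For $i\in\mathcal P_j$, let $j'$ be the time of its next selection. With $\lambda=(1+b)/2$, define

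$$d_j(i)^2=\sum_{l=j}^{j'-1}v_l(i)^2,\qquad R_j=\sum_{i\in\mathcal P_j}d_j(i)^2,\qquad Q_k=\lambda^km^2+\sum_{j<k}\lambda^{k-j}R_j .$$

Thus $Q_{k+1}=\lambda(Q_k+R_k)$. Finally, let $O_k=\mathcal J_k\cap\mathcal J_{k-1}$.

**Lemma 3.3.** *For $i\in\mathcal P_j$ and $j\le l<j'$,*

$$|v_l(i)|\lesssim b^{\,l-j}d_j(i),\qquad \Big|u_{j'}(i)-\sum_{l=j}^{j'-1}v_l(i)\Big|\le\delta,\qquad 1\le|u_{j'}(i)|\lesssim d_j(i). \tag{3.5}$$

*In particular $|\mathcal P_j|\lesssim R_j$. If $i$ is not selected in $[0,l]$, then $|v_l(i)|\le b^{\,l+1}|y_0(i)|$. For $1\le k\le T$,*

$$|O_k|+\|u_k\|_{O_k}^2+\langle|u_k|,|v_{k-1}|\rangle+\|v_{k-1}\|_{\mathcal J_k}^2\lesssim Q_k, \tag{3.6}$$

$$|\langle u_k,y_k\rangle|\lesssim\min\big\{\tau_{k-1}Q_k,\ \sqrt{\rho_{k-1}Q_k}+Q_k\big\}. \tag{3.7}$$

*Proof.* If $i$ is selected at neither $l-1$ nor $l$, then $v_l(i)=\beta_lv_{l-1}(i)$. This gives both decay estimates. The second estimate in (3.5) follows by summing the first line of (3.1), and the third follows from the first two.

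For (3.6), group the indices of $\mathcal J_k$ by the time $j<k$ of their previous selection. By (3.5), group $j$ contributes at most $Cb^{k-j}R_j$. The indices not selected before contribute at most $Cb^km^2$. Finally, (3.7) follows from (3.6) and $y_k=v_{k-1}-u_{k-1}$. ∎

**Lemma 3.4.** *There is $C_1=C_1(\theta,b)$ such that, for $1\le k\le T$, the inequality $\rho_{k-1}\ge C_1Q_k$ implies $\|P_ky_k\|^2\gtrsim\rho_{k-1}$.*

*Proof.* Put $n=n_{k-1}$, $n'=|\mathcal J_{k-1}\setminus\mathcal J_k|$ and $\kappa=|\langle u_k,u_{k-1}\rangle|/\sqrt{\rho_k\rho_{k-1}}$. The Cauchy–Schwarz inequality on $O_k$ gives $\kappa^2\le1-\theta n'/n$.

By (3.1), $|\langle r_k,u_{k-1}\rangle|\le2\delta\|u_{k-1}\|_1$. Therefore

$$|\langle u_k,u_{k-1}\rangle|\le\tau_k\tau_{k-1}(n'+2\delta n).$$

If $n'\le\theta n/8$ and $\delta\le\theta/16$, then $n_k\ge n/2$, and this gives $\kappa\le1/2$. In all cases, then, $1-\kappa^2\ge\theta^2/8$. It follows that

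$$\begin{aligned}-\langle P_ky_k,u_{k-1}\rangle&=(1-\kappa^2)\rho_{k-1}-\langle v_{k-1},u_{k-1}\rangle+\frac{\langle v_{k-1},u_k\rangle\langle u_k,u_{k-1}\rangle}{\rho_k}\\&\ge(\theta^2/8-\delta)\rho_{k-1}-\|v_{k-1}\|_{\mathcal J_k}\sqrt{\rho_{k-1}} .\end{aligned}$$

By (3.6), the right side is at least $\theta^2\rho_{k-1}/16$ for small $\delta$ and large $C_1$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 3.5.** *For $1\le k\le T$,*

$$\|w_k\|_{\mathcal J_k}^2+\langle|u_k|,|w_k|\rangle\lesssim Q_k,\qquad \beta_k\big(\|u_{k-1}\|_1+Z_k\big)\lesssim Q_k+\delta n_{k-1}. \tag{3.8}$$

*Proof.* We prove by induction that

$$Z_k\le2\|u_{k-1}\|_1+C_2Q_k . \tag{3.9}$$

The constant $C_2\ge2$ is chosen below, and we require $\delta C_2\le1$. Until then, the implied constants do not depend on $C_2$. The case $k=1$ holds because $Z_1\le m$.

Assuming (3.9) at time $k$, we claim that

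$$\beta_k\|u_{k-1}\|_{O_k}\lesssim\sqrt{Q_k},\qquad \beta_k\|u_{k-1}\|_1\lesssim Q_k+\delta\min\{n_{k-1},Z_{k+1}\}. \tag{3.10}$$

This is immediate if $\beta_k=0$ or $\rho_{k-1}<C_1Q_k$. Otherwise Lemma 3.4, (3.4) and (3.9) give

$$\beta_k\rho_{k-1}\lesssim|\langle u_k,y_k\rangle|+Q_k+\delta\min\{\tau_{k-1}n_{k-1},Z_{k+1}\}.$$

The second bound in (3.7) yields $\beta_k\lesssim\sqrt{Q_k/\rho_{k-1}}+\delta/\tau_{k-1}$. Since $|O_k|\lesssim Q_k$, the first part of (3.10) follows. The first bound in (3.7), after division by $\tau_{k-1}\ge1$, yields the second part.

As $w_k=\beta_k(v_{k-1}-u_{k-1})$, the first estimate in (3.8) follows from (3.6) and (3.10). Next, $\alpha_k=1-\chi_k+\langle u_k,w_k\rangle/\rho_k$, so

$$\begin{aligned}Z_{k+1}&\le(1+\delta)\|u_k\|_1+|\langle u_k,w_k\rangle|+2\beta_k\|u_{k-1}\|_1+bC_2Q_k\\&\le(1+\delta)\|u_k\|_1+(C+bC_2)Q_k+C\delta Z_{k+1}.\end{aligned}$$

Choose $C_2$ with $C+bC_2\le(b+\lambda)C_2/2$. Since $Q_k\le Q_{k+1}/\lambda$ and $b<\lambda$, we obtain (3.9) at time $k+1$ for small $\delta$. The second estimate in (3.8) now follows from (3.9) and (3.10). ∎

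The next lemma is the main step. We use an energy argument restricted to the repeatedly selected equations. Its error terms then do not involve the block sizes $n_k$, which may be much larger than the number of such equations.

**Lemma 3.6.** *For $1\le p\le T$, we have $\sum_{j=p}^TR_j\lesssim Q_p$.*

*Proof.* Let $\mathcal D$ be the set of indices selected at least twice in $[p,T]$. Put

$$U=\sum_{k=p}^T\|v_k\|_{\mathcal D}^2,\qquad \nu_k=|\mathcal D\cap\mathcal J_k|,\qquad \Gamma_k=\langle u_k,w_k\rangle,$$

$$H_k=Q_k+\nu_k+\nu_{k-1}+\|v_k\|_{\mathcal D}^2+\|v_{k-1}\|_{\mathcal D}^2 .$$

We have $\sum_{j\ge p}R_j\le U$ and $\sum_{k\ge p}\nu_k\le2\sum_{j\ge p}|\mathcal P_j|\lesssim U$. Every index in $\mathcal D$ is selected after time $p-1$, so Lemma 3.3 gives $\nu_{p-1}+\|v_{p-1}\|_{\mathcal D}^2\lesssim Q_p$. Hence

$$\sum_{k=p}^TH_k\lesssim Q_p+U . \tag{3.11}$$

It suffices to prove $U\lesssim Q_p$.

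*Step 1.* We show that, for $p\le k\le T$,

$$0\le\|v_k\|_{\mathcal D}^2\le\Gamma_k+C\delta H_k . \tag{3.12}$$

By (3.3), $\|v_k\|_{\mathcal D}^2\le\|P_kw_k\|_{\mathcal D}^2+C\delta\|v_k\|_{\mathcal D}\sqrt{\nu_k}$. So it is enough to bound $\|P_kw_k\|_{\mathcal D}^2$, and we may assume $\beta_k>0$.

If $\delta n_{k-1}\le Q_k$, multiply (3.4) by $\beta_k$ and use (3.8). This gives $\|P_kw_k\|^2\le\Gamma_k+C\delta Q_k$.

If $\delta n_{k-1}>Q_k$, then (3.8) gives $\beta_k\le\beta_k\tau_{k-1}\lesssim\delta$. Thus $|\Gamma_k|\lesssim\delta Q_k$ by (3.7). Moreover, by (3.6),

$$\|P_kw_k\|_{\mathcal D}^2\le2\|w_k\|_{\mathcal D}^2+2\|w_k\|_{\mathcal J_k}^2\lesssim\delta^2\big(\nu_{k-1}+\|v_{k-1}\|_{\mathcal D}^2+Q_k\big).$$

This proves (3.12).

*Step 2.* Define $q_p=0$, $q_{k+1}=q_k\mathbf 1_{\mathcal J_k^c}+v_k$ and $E_k=\langle v_k,q_{k+1}\rangle_{\mathcal D}$. Then

$$\|q_{k+1}\|_{\mathcal D}^2=\|q_k\|_{\mathcal D\setminus\mathcal J_k}^2-\|v_k\|_{\mathcal D}^2+2E_k ,$$

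and summation gives $U\le2\sum_{k=p}^TE_k$.

Let $I_k$ consist of the indices in $\mathcal J_k$ that were not selected in $[p,k)$. Then $\mathcal J_k\setminus I_k\subseteq\mathcal D$, and $|u_k-q_k|\le\delta$ on $\mathcal J_k\setminus I_k$ by (3.5). Put

$$G_k=\langle|w_k|,|u_k|+|q_k|\rangle_{I_k}.$$

By (3.8), $G_p\lesssim Q_p$. For $k>p$ and $i\in I_k$, we have $|w_k(i)|\le|v_{k-1}(i)|$. By Lemma 3.3, this index contributes at most $Cb^{p-j}d_j(i)^2$ if it was last selected at $j<p$, and at most $Cb^pm|y_0(i)|$ if it was never selected before. The sets $I_k$ are disjoint, so

$$\sum_{k=p}^TG_k\lesssim Q_p . \tag{3.13}$$

*Step 3.* Since $v_k=w_k$ outside $\mathcal J_k$,

$$E_k=\|v_k\|_{\mathcal D}^2-\langle w_k,q_k\rangle_{\mathcal D\cap\mathcal J_k}+\langle w_k,q_k\rangle_{\mathcal D}.$$

By (3.8), the first inner product differs from $\Gamma_k$ by at most $G_k+C\delta Q_k$. Hence (3.12) gives

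$$E_k\le\langle w_k,q_k\rangle_{\mathcal D}+G_k+C\delta H_k .$$

The remaining inner product vanishes for $k=p$. For $k>p$ we have $q_k=v_{k-1}$ on $\mathcal J_{k-1}$, so

$$\langle w_k,q_k\rangle_{\mathcal D}=\beta_kE_{k-1}-\beta_k\langle u_{k-1},v_{k-1}\rangle_{\mathcal D}.$$

Suppressing the index $k-1$, we obtain from (3.3) and (3.12) that

$$\langle u,v\rangle_{\mathcal D}=\Gamma\Big(1-\frac{\|u\|_{\mathcal D}^2}{\rho}\Big)-\langle u,w\rangle_{\mathcal J\setminus\mathcal D}+\chi\|u\|_{\mathcal D}^2\ge-C\delta H-G-C\delta\tau\nu .$$

For the last term, use $\|w_k\|_{\mathcal D}^2\le\|v_k\|_{\mathcal D}^2+\|w_k\|_{\mathcal J_k}^2\lesssim H_k$ to get

$$\beta_k\tau_{k-1}\nu_{k-1}\lesssim\beta_k\|u_{k-1}\|_{\mathcal D}\sqrt{\nu_{k-1}}\le\big(\|w_k\|_{\mathcal D}+\|v_{k-1}\|_{\mathcal D}\big)\sqrt{\nu_{k-1}}\lesssim H_k .$$

With $E_k^+=\max\{E_k,0\}$, we have shown that

$$E_k^+\le bE_{k-1}^++G_k+G_{k-1}+C\delta(H_k+H_{k-1}),$$

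where the terms with index $p-1$ are absent. Since $b<1$, summation together with (3.11) and (3.13) gives $U\lesssim Q_p+\delta U$. For small $\delta$, this proves the lemma. ∎

**Lemma 3.7.** *There are $\delta>0$ and $C_0$, depending only on $\theta$ and $b$, such that (3.2) implies $T\le C_0\log m$.*

*Proof.* Let $\Psi_p=Q_p+\sum_{j=p}^TR_j$. Then $\Psi_{p+1}\le\Psi_p-(1-\lambda)Q_p$, and Lemma 3.6 gives $\Psi_p\lesssim Q_p$. So $\Psi_p$ decays geometrically. Its initial value satisfies

$$\Psi_1\lesssim Q_1\lesssim m^2+\|v_0\|^2+\|v_1\|^2\lesssim m^3 .$$

Since $|\mathcal P_j|\lesssim R_j$, there is $p\lesssim\log m$ such that no index is selected twice in $[p,T]$.

For $p<k\le T$, an index at which $|r_k|$ is maximal was therefore not selected in $[p,k)$. By (3.1),

$$\tau_k\le\sqrt\theta\,\tau_{k-1}+b^{k-p}m+\delta .$$

Take $\delta\le(1-\sqrt\theta)/2$. As $\tau_p\le2m$, this recursion forces $\tau_k<1$ within $O(\log m)$ further steps, which (3.2) excludes. ∎

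### 3.2. Convergence analysis for $\beta_{\max}<1$

**Theorem 3.8.** *Let $0\le\beta_{\max}<1$. There are $\gamma\in(0,1)$ and $C$, depending only on $\theta$, $\beta_{\max}$ and $L$, such that the following hold with $T_0=\lceil C\log m\rceil$.*

*(i) For a linear system with matrix in $\mathcal K_m(L)$, every $x_0$ and every $k\ge0$,*

$$\|e_{k+T_0}\|^2\le(1-\gamma)\|e_k\|^2 .$$

*(ii) Under Hypothesis 3.1, suppose that $\|e_0\|/\sqrt m\le(1-b)\sqrt\theta/(16L^2)$. Then the iteration is well defined and*

$$\|e_k\|^2\le(1-\gamma)^{\lfloor k/T_0\rfloor}\|e_0\|^2 .$$

*Proof.* We begin with (ii). On the ball $\|x-x_*\|\le\|e_0\|$ we have $\|F'(x)-F'(x_*)\|\le1/(2L)$. If $x_k$ lies in this ball, then

$$\|r_k\|\ge\frac{\|e_k\|}{2L},\qquad \|g_k\|\ge\frac{\|u_k\|}{2L},\qquad \|r_k-F'(x_k)e_k\|_\infty\le\frac{2L\|e_k\|^2}{m}.$$

Since $\|u_k\|_1\le\rho_k\sqrt m/(\sqrt\theta\|r_k\|)$, it follows that $|\rho_k-\langle g_k,e_k\rangle|\le(1-b)\rho_k/4$.

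Define $M_0=0$, $M_{k+1}=\|s_{k+1}\|^2+bM_k$ and $\Phi_k=\|e_k\|^2+bM_k$. By (2.2), (2.3) and induction, $\langle s_k,e_k\rangle\le(1-b)M_k/4$ and

$$\Phi_{k+1}\le\Phi_k-\tfrac12(1-b)M_{k+1}. \tag{3.14}$$

In particular, the iterates stay in the ball. Also $\alpha_j\|u_j\|_1\le2L\sqrt m(\|s_{j+1}\|+b\|s_j\|)$ by (2.1). Hence (2.4) and the Cauchy–Schwarz inequality give

$$Z_k\le4L\sqrt{mM_k/(1-b)}. \tag{3.15}$$

Let $T=\lfloor C_0\log m\rfloor+1$, and suppose that $\Phi_{k+T+2}>(1-\gamma)\Phi_k$. By (3.14),

$$\sum_{l=k+1}^{k+T+2}\|s_l\|^2\le\sum_{l=k+1}^{k+T+2}M_l\le\frac{2\gamma\Phi_k}{1-b}.$$

For small $\gamma$, this gives $\|e_l\|^2\ge\Phi_k/2$ for these $l$. Therefore

$$\sqrt\theta\,\tau_l\ge t:=\frac{1}{3L}\sqrt{\theta\Phi_k/m}.$$

By (2.2), $\alpha_l\|u_l\|_1\le\|s_{l+1}\|^2/t$. Together with (3.15), this yields

$$\Lambda\sum_{l=k+1}^{k+T+2}Z_l\le\frac{\Lambda}{1-b}\Big(Z_{k+1}+\frac1t\sum_{l=k+2}^{k+T+2}\|s_l\|^2\Big)\le C(\theta,b,L)\sqrt\gamma\;t .$$

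Choose $\gamma$ so that the right side is at most $\delta t$. Divide $r_l,y_l,Z_l$ by $t$ and move time $k+1$ to zero. Then (3.2) holds, contrary to Lemma 3.7. Thus $\Phi_{k+T+2}\le(1-\gamma)\Phi_k$, which proves (ii).

For (i), use the same contradiction argument with $\Phi_k=\|e_k\|^2$ and with Remark 2.1 in place of (3.14). Lemma 3.2 allows us to restart the recursion for $Z_l$ at $Z_{k+1}=\|y_{k+1}\|_1$. The bound $\|y_{k+1}\|_1\le L\sqrt m\|s_{k+1}\|$ then replaces (3.15). ∎

### 3.3. Stagnation for $\beta_{\max}\ge1$

In the following construction, two small groups of equations are selected alternately. The momentum draws a little energy from the other equations at each step, which keeps the two groups above the threshold. Almost all of the error lies in the equations that are not selected.

**Theorem 3.9.** *For every $\theta\in(0,1)$ there is $L_0$ with the following property. For all sufficiently large $m$, there are $A\in\mathcal K_m(L_0)$ with $\operatorname{rank}(A-I)\le2$ and a point $x_0$ such that ABNKAm, applied to $Ax=0$ with any $\beta_{\max}\in[1,+\infty]$, satisfies*

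$$\|x_k\|=(8+o(1))\,m^{-2}\|x_0\|\qquad\text{uniformly for }4\le k\le\sqrt m/12 .$$

*Proof.* Implied constants depend only on $\theta$. We may take $\varepsilon=0$, because scaling $x_0$ makes finitely many positive $\Delta_k$ arbitrarily large.

*Step 1: four groups of equations.* Choose an integer $n>1/\theta$ so large that $[n\theta-1,\,n-1/\theta]$ contains an integer $j$. Put $\mu=(n\theta)^{-1/2}$, $N=\lfloor(m-n-j-1)/2\rfloor$ and $h=N^{-1/2}$. Take unit vectors with disjoint supports as follows.

- The vector $f_1$ has one entry $\mu$ and $j$ entries $\sqrt{(1-\mu^2)/j}\in[\sqrt\theta\mu,\mu]$.
- The vector $f_2$ has $n$ entries $\sqrt\theta\mu$.
- The vectors $f_3$ and $f_4$ each have $N$ entries $h$.

Let $\phi=\arctan(1+h)$, and put

$$f_+=\cos\phi\,f_1+\sin\phi\,f_2,\qquad f_-=-\sin\phi\,f_1+\cos\phi\,f_2,\qquad a=f_3+h(f_++2f_-).$$

*Step 2: a trajectory in $V=\operatorname{span}\{f_1,f_2,f_3\}$.* Let $X_2=hf_3-f_+$ and $X_1=X_2+a/h$. Put $z_2=f_+$. For $k\ge3$, put $z_k=f_1$ if $k$ is odd and $z_k=f_2$ if $k$ is even.

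For $k\ge2$, let $X_{k+1}$ be the projection of $X_k$ onto the line in $V$ orthogonal to $z_k$ and $X_k-X_{k-1}$. The first such line is spanned by $f_--2hf_3$, so

$$X_3=\omega(2hf_3-f_-),\qquad \omega=\frac{2h^2}{1+4h^2}.$$

For $k\ge4$, write $X_k=c_k(f_3+p_kz_k)$. The orthogonality conditions give

$$p_4=\frac{h(1-2\omega)}{\sin\phi-\omega\cos\phi},\qquad c_4=\frac{\omega(2h-p_4\cos\phi)}{1+p_4^2},\qquad p_5=-p_4\,\frac{\cos\phi+2hp_4}{(1+p_4^2)\sin\phi},$$

and, for $k\ge5$,

$$c_k=\frac{c_{k-1}}{1+p_k^2},\qquad p_{k+1}=-\frac{p_k^2}{(1+p_k^2)\,p_{k-1}}. \tag{3.16}$$

Thus $p_4=\sqrt2h(1+O(h))$ and $c_4=2h^3(1+O(h))$.

The ratios $\varrho_k=|p_k/p_{k-1}|$ satisfy $\varrho_5=1-h+O(h^2)$ and $\varrho_{k+1}=\varrho_k/(1+p_k^2)$. For small $h$, they are all less than $1$, so $|p_k|\le2h$. For $k\le1/(8h)$, this gives $\varrho_k\ge1-2h$. Since $(1-2h)^k\ge3/4$ in this range, we obtain

$$h\le|p_k|\le2h,\qquad c_k=c_4(1+O(h)),\qquad 4\le k\le1/(8h). \tag{3.17}$$

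Let $\widehat\beta_k$ be the coefficient of $X_k-X_{k-1}$ when $X_{k+1}-X_k$ is expressed in terms of $X_k-X_{k-1}$ and $z_k$. As $z_k\perp f_3$, it is the ratio of the $f_3$-components of the two steps. Therefore

$$\widehat\beta_2=h^2(1-2\omega),\quad \widehat\beta_3=\frac{2h\omega-c_4}{h(1-2\omega)},\quad \widehat\beta_4=\frac{c_5p_5^2}{2h\omega-c_4},\quad \widehat\beta_k=\frac{\varrho_{k+1}^2}{1+p_{k+1}^2}\ \ (k\ge5).$$

The first three are positive and $O(h^2)$. Hence $0<\widehat\beta_k<1$ for all $k\ge2$.

*Step 3: the matrix and the initial point.* Put

$$d=f_4-h(f_--2hf_3)-\frac{2c_4+2h^3}{1+h^2}X_2,\qquad \kappa_3=\frac3{\sqrt\theta},\qquad \kappa_4=\frac{\theta\mu}4,$$

$$A=I-f_3f_3^T-f_4f_4^T+\kappa_3f_3(a-d/2)^T+\kappa_4f_4d^T .$$

Then $A-I$ has rank at most two and entries $O(h^2)=O(1/m)$. Up to $O(h)$ in norm, $A$ is a fixed nonsingular triangular matrix on $\operatorname{span}\{f_3,f_4\}$ and the identity on its orthogonal complement. So $A\in\mathcal K_m(L_0)$ for a suitable $L_0$.

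Define

$$x_k=X_k+2c_4f_4\quad(k\ge1),\qquad x_0=x_1+t_0d,\qquad t_0=\frac{2\|a\|^2}{h\|d\|^2}.$$

The vectors $a$, $d$ and $x_2$ are mutually orthogonal. The residual $Ax_k$ agrees with $x_k$ on groups 1 and 2. Its entries on groups 3 and 4 are

$$h\kappa_3\langle a-d/2,x_k\rangle\qquad\text{and}\qquad h\kappa_4\langle d,x_k\rangle .$$

*Step 4: these points are the iterates.* We check the blocks, using Remark 2.1 for the steps.

- At $x_0$, the entries are $2\kappa_4\|a\|^2$ on group 4, zero on group 3, and $O(h^2)$ on groups 1 and 2. The block is group 4, and the plain step gives $x_1$.
- At $x_1$, the entries are at least $3/\sqrt\theta$ on group 3 and zero on group 4. On groups 1 and 2 the residual is $2f_-$. The block is group 3, so $\operatorname{span}\{g_1,s_1\}=\operatorname{span}\{a,d\}$. The momentum step gives $x_2$, with $\beta_1=1/(2ht_0)=1/4+O(h^2)$.
- At $x_2$, the residual is $-f_+$. Since $1<\tan\phi<1/\sqrt\theta$, the block consists of groups 1 and 2.
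- At $x_3$, the residual is $-\omega f_-$ on groups 1 and 2 and $O(h^4)$ elsewhere. Since $\tan\phi>1$, the block is group 1.
- Let $4\le k\le1/(8h)$. On groups 1 and 2 the residual is $c_kp_kz_k$, so the threshold is at least $\theta\mu hc_k$ by (3.17). The entries on group 4 are $\theta\mu hc_4(1+O(h^2))/2$, and those on group 3 are $O(h^2c_4)$. The block is the support of $z_k$.

Thus, for $2\le k\le1/(8h)$, the vector $g_k$ is parallel to $z_k$ and $s_k=X_k-X_{k-1}\in V$. The momentum parameter is $\widehat\beta_k\in(0,1)$, so it is accepted and the next iterate is $x_{k+1}$.

Finally, $\|x_0\|=(\sqrt5+o(1))/h$. By (3.17), $\|x_k\|=(2\sqrt5+o(1))h^3$ for $4\le k\le1/(8h)$. The claim follows from $h^2=(2+o(1))/m$. ∎

To compare the two regimes, define the *halving time* $\mathcal T_m(\beta_{\max})$. It is the least $T$ such that $\|e_{k+T}\|\le\|e_k\|/2$ for all linear systems with matrix in $\mathcal K_m(L)$, all $x_0$ and all $k$.

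**Theorem 3.10.** *Fix $\theta\in(0,1)$, $L\ge L_0(\theta)$ and $\beta_{\max}$. There are $c,C>0$ such that, for all sufficiently large $m$,*

$$\begin{aligned}c\log m&\le\mathcal T_m(\beta_{\max})\le C\log m&&\text{if }0\le\beta_{\max}<1,\\ c\sqrt m&\le\mathcal T_m(\beta_{\max})\le Cm&&\text{if }1\le\beta_{\max}\le+\infty .\end{aligned}$$

*Proof.* The first line follows from Theorem 3.8(i) and Problem 4.1 below. The lower bound in the second line follows from Theorem 3.9. For the upper bound, (2.2) and $\|A\|\le1+L$ give

$$\|s_{k+1}\|^2\ge\frac{\rho_k^2}{\|g_k\|^2}\ge\frac{\|e_k\|^2}{mL^2(1+L)^2},$$

and Remark 2.1 applies. ∎

## 4. Examples

The first example shows that the logarithm in the halving time is necessary. The second verifies Hypothesis 3.1 for the dense test problem of [4].

**Problem 4.1.** *The identity system $F(x)=x$.*

Let $\vartheta=2/\sqrt\theta$, $j=\lfloor\log m/(2\log\vartheta)\rfloor$ and $x_0=(\vartheta^j,\dots,\vartheta,1,\dots,1)$. Each of the first $j$ blocks is a single equation. Since $\langle g_k,s_k\rangle=0$, each step is plain and sets that coordinate to zero.

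Hence $\|x_j\|^2=m-j$, while $\|x_0\|^2\le7m/3$. For large $m$, the error has not been halved after $j$ steps, whatever the cap.

**Problem 4.2.** *The Chandrasekhar H-equation with $0<c<1$:*

$$F_i(x)=x(i)-\frac1{1-(Bx)(i)},\qquad B_{ij}=\frac c{2m}\,\frac{t_i}{t_i+t_j},\qquad t_i=\frac{i-1/2}m .$$

Put $\sigma=\sqrt{1-c}$, and note that $B+B^T=\frac c{2m}\mathbf 1\mathbf 1^T$. We use the classical moment argument [2].

The entrywise iteration $x\leftarrow\mathbf 1+x\circ Bx$, started at zero, is increasing. Its mean obeys $\bar x\leftarrow1+c\bar x^2/4$ and tends to $2(1-\sigma)/c$. The iteration therefore converges to a solution $x_*\ge\mathbf 1$ with

$$Bx_*+B^Tx_*=(1-\sigma)\mathbf 1 .$$

In particular, $z=\mathbf 1-Bx_*$, the entrywise reciprocal of $x_*$, has entries in $[\sigma,1]$.

We have $F'(x)=I-\operatorname{diag}\big((\mathbf 1-Bx)^{-2}\big)B$ and $\|B(x-x_*)\|_\infty\le\|x-x_*\|/(2\sqrt m)$. So both entrywise bounds of Hypothesis 3.1 hold on $\|x-x_*\|\le\sigma\sqrt m$, with constants depending only on $c$.

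It remains to bound the inverse Jacobian. The nonnegative matrix $K=I-F'(x_*)$ satisfies

$$K^Tz=B^Tx_*=z-\sigma\mathbf 1\le(1-\sigma)z .$$

Thus $K$ contracts the $z$-weighted $\ell^1$ norm by the factor $1-\sigma$, and $\|(I-K)^{-1}\|_1\le\sigma^{-2}$. The entries of $(I-K)^{-1}-I=K(I-K)^{-1}$ are then at most $1/(2m\sigma^4)$. Hence $\|F'(x_*)^{-1}\|\le1+1/(2\sigma^4)$.

Hypothesis 3.1 therefore holds with $L=L(c)$ for all $m$. By Theorem 3.8(ii), every cap below one gives relative error $\mathrm{tol}$ in $O(\log m\,\log(1/\mathrm{tol}))$ iterations, from a discrete $L^2$ ball whose radius is independent of $m$.

## 5. Concluding remarks

For second-kind equations with bounded kernels, $\beta_{\max}=1$ is the exact boundary between logarithmic and polynomial worst-case dependence of ABNKAm on the size of the system. Removing the cap can cost a polynomial factor even on linear systems, where every momentum step is locally optimal.

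Three points are not settled here. For $\beta_{\max}\ge1$, we have not determined the halving time between $\sqrt m$ and $m$. For $\beta_{\max}<1$, we do not know whether the product $\log m\,\log(1/\mathrm{tol})$ can be replaced by a sum. Finally, the H-equation result is local and requires a cap, so it does not cover the particular uncapped runs from $x_0=0$ reported in [4].
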